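\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\newcommand{\tp}{\mathrm{top}}
\newcommand{\rst}{\mathrm{res}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\ep}{\varepsilon}
\newcommand{\MC}{\mathcal{M}}

\title{A direct proof of Kawan's theorem on the topological and restoration entropy of mixing Anosov diffeomorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the topological entropy of a topologically mixing $C^2$-Anosov diffeomorphism of a compact manifold equals its restoration entropy. A theorem of Kawan asserts that the measure of maximal entropy is then an SRB measure, and that the sum of the positive Lyapunov exponents has the same integral for all invariant probability measures. We derive both assertions from one covering inequality, which compares the measure of maximal entropy with volume on unstable leaves. The proof starts from basic hyperbolic theory and Bowen's estimates for this measure. It needs neither pressure, nor Ruelle's inequality, nor the Ledrappier--Young theorem.
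\end{abstract}

\section{Introduction}

How fast must data be sent to a remote observer who tracks the state of a dynamical system? Savkin \cite{Sav} showed that the critical rate is the topological entropy $h_{\tp}$. If the estimation error has to stay proportional to the initial error, the critical rate is the restoration entropy $h_{\rst}\geq h_{\tp}$ of Matveev and Pogromsky \cite{MP1,MP2}. According to Kawan \cite[Thm.~6]{Kaw}, equality is exceptional among topologically mixing $C^2$-Anosov diffeomorphisms. It forces the entropy-maximizing measure $\mu_*$ to be an SRB measure. It also forces $\int\lambda^+\rmd\mu$ to be independent of the invariant measure $\mu$, where $\lambda^+$ is the sum of the positive Lyapunov exponents.

The proof in \cite{Kaw} has two stages. First, a singular value formula for $h_{\rst}$, subadditive ergodic theory and Ruelle's inequality \cite{Rue} give Pesin's entropy formula for $\mu_*$, and the Ledrappier--Young theorem \cite{LYo} turns this into the SRB property. Second, the pressure of $-t\log J_1$, where $J_1$ is the unstable Jacobian, is argued to be affine in $t\in\mathbb{R}$. The convexity argument given there covers only $0\leq t\leq1$, so a further input is needed, such as analyticity of the pressure \cite{Ru2}. The shortest alternatives known to us keep the first stage and replace the second by another theorem: either Bowen's result that H\"older potentials with the same equilibrium state are cohomologous up to a constant \cite[Prop.~4.5]{Bo3}, or the subordination principle of ergodic optimization \cite{Bou,Mor}.

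The proof given here uses none of these results. We spread $\mu_*$ along unstable discs by leaf volume and compare the resulting measure with $\mu_*$ on Bowen balls. This gives a single inequality (Lemma \ref{lem_comp}), and both conclusions follow from it in a few lines. Apart from its invariance, all we use about $\mu_*$ is the mass that it gives to a Bowen ball. That estimate is part of Bowen's proof that $\mu_*$ exists and is unique, a theorem on which \cite{Kaw} relies as well.

Several ingredients have precedents. The closest in method is the work of Climenhaga \cite{Cli}, who uses two-sided Bowen balls and a covering argument to show that Gibbs measures have local product structure. Our estimate for the volume of an unstable disc is an easy leafwise form of the volume lemma of Bowen and Ruelle \cite{BRu}. Bounding Birkhoff sums by closing up orbit segments is a standard device, and the idea that such a one-sided bound can replace a cohomological equation or inequality appears in Morris \cite{Mor}. For related rigidity results on entropy-maximizing SRB measures, see \cite{MMRU}.

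Section \ref{sec_tools} states the classical facts that we use, and Section \ref{sec_res} recalls restoration entropy. The proof occupies Section \ref{sec_results}, and Section \ref{sec_concl} comments on the hypotheses.

\section{Tools from dynamical systems}\label{sec_tools}

{\bf Notation:} Throughout, $M$ is a compact Riemannian manifold of positive dimension with distance $d$ and open balls $B_r(x)$, and $T:M\to M$ is a topologically mixing $C^2$-Anosov diffeomorphism. Its invariant Borel probability measures form the set $\MC_T$. Logarithms and entropies are binary, and $h:=h_{\tp}(T)$. For integers $a\leq b$, the \emph{Bowen ball}
\[
  B_{a,b}(x,r):=\{y\in M: d(T^ix,T^iy)<r \text{ for } a\leq i\leq b\}
\]
is the open $r$-ball in the metric $\max_{a\leq i\leq b}d(T^i\cdot,T^i\cdot)$.

\subsection{Anosov diffeomorphisms}

The Anosov property means that there are an invariant splitting $TM=E^u\oplus E^s$ and constants $c\geq1$, $\lambda\in(0,1)$ such that $\|\rmD T^n_{|E^s}\|\leq c\lambda^n$ and $\|\rmD T^{-n}_{|E^u}\|\leq c\lambda^n$ for $n\geq0$. We have $k:=\dim E^u\geq1$, since no iterate of $T$ can decrease the total volume of $M$. The \emph{unstable Jacobians}
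\[
  J_n(x):=\bigl|\det\rmD T^n(x)_{|E^u_x}\bigr|,\qquad n\geq0,
\]
are positive and continuous, and $J_{n+l}(x)=J_n(x)J_l(T^nx)$. We use the following four facts. None of them involves restoration entropy or relates $\mu_*$ to volume or to $J_n$.

\begin{enumerate}
\item[(F1)] \emph{Invariant manifolds} \cite[Sec.~6.4]{KHa}. The bundles $E^u,E^s$ are tangent to invariant foliations $W^u,W^s$, whose local leaves vary continuously in the $C^1$-topology. Let $W^u_r(x)$ and $W^s_r(x)$ be the open $r$-balls in the leaf metrics. In these metrics, for $n\geq0$, the map $T^{-n}$ is $c$-Lipschitz on unstable leaves and $T^n$ is $c$-Lipschitz on stable leaves. For every $\rho>0$ there is $\delta>0$ such that
\[
  d(x,y)<\delta\quad\Longrightarrow\quad W^u_\rho(x)\cap W^s_\rho(y)\neq\emptyset.
\]
Let $m_x$ be the Riemannian volume of the leaf $W^u(x)$, regarded as a measure on $M$. For fixed $r>0$, the numbers $m_x(W^u_r(x))$ are bounded away from $0$ and $\infty$.

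\item[(F2)] \emph{Bounded distortion} \cite[Secs.~6.4 and 19.1]{KHa}. There are $\ep_0,c_0>0$ and $\theta\in(0,1)$ such that
\begin{equation}\label{eq_close}
  d(T^ix,T^iy)\leq c_0\theta^{\min\{i-a,\,b-i\}}\qquad\text{for } y\in B_{a,b}(x,\ep_0),\ a\leq i\leq b.
\end{equation}
Moreover, $\log J_1$ is H\"older continuous. Summing a geometric series therefore gives $\kappa\geq1$ such that, for all $n\geq0$,
\begin{equation}\label{eq_dist}
  \kappa^{-1}\leq J_n(y)/J_n(x)\leq\kappa\qquad\text{for } y\in B_{0,n}(x,\ep_0).
\end{equation}

\item[(F3)] \emph{Specification for one orbit segment} (\cite{Bo1}, \cite[Thm.~18.3.9]{KHa}). For every $r>0$ there is an integer $L\geq1$ such that each ball $B_{0,n}(x,r)$, $x\in M$, $n\geq0$, contains a point $q$ with $T^{n+L}q=q$.

\item[(F4)] \emph{The Bowen measure} (\cite{Bo2}, \cite[Secs.~20.1 and 20.3]{KHa}; see \cite[Sec.~1]{Cli} for this formulation). Exactly one measure $\mu_*\in\MC_T$ has metric entropy $h$. For every sufficiently small $r>0$ there is $G_r\geq1$ such that
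\begin{equation}\label{eq_gibbs}
  G_r^{-1}2^{-(b-a)h}\leq\mu_*(B_{a,b}(x,r))\leq G_r2^{-(b-a)h}\qquad\text{for all } x\in M,\ a\leq b.
\end{equation}
The usual statement has $a=0$, and the general case follows by invariance.
\end{enumerate}

We decrease $\ep_0$ so that \eqref{eq_gibbs} holds for all $r\leq\ep_0$. The case $a=b$ shows that nonempty open sets have positive $\mu_*$-measure.

\subsection{Lyapunov exponents and SRB measures}

Let $\mu\in\MC_T$. At $\mu$-almost every $x$, the positive Lyapunov exponents are those belonging to $E^u_x$. Their sum, with multiplicities, is the growth rate of the determinant on $E^u_x$, cf.~\cite[Ch.~3]{Arn}:
\begin{equation}\label{eq_lyap}
  \lambda^+(x)=\lim_{n\to\infty}\frac1n\log J_n(x).
\end{equation}
This identity serves only to express our conclusion in terms of exponents.

As positive exponents are always present, $\mu$ is an \emph{SRB measure} precisely when its conditional measures on unstable manifolds are absolutely continuous. Explicitly, let $Q$ be a foliation box of $W^u$ with plaques $P$, which are disjoint open discs in unstable leaves. Let $m_P$ be the leaf volume on $P$, and let $\hat\mu$ be the projection of $\mu_{|Q}$ to the space of plaques. The requirement is that, for each $Q$,
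\[
  \mu_{|Q}\ll\eta:=\int m_P\,\rmd\hat\mu(P).
\]
The conditional densities are then the normalized restrictions of $\rmd\mu_{|Q}/\rmd\eta$ to the plaques.

Call a Borel set $S\subset M$ \emph{leafwise null} if $m_x(S)=0$ for all $x\in M$. Then
\begin{equation}\label{eq_srb}
  \text{$\mu$ is an SRB measure if it vanishes on all leafwise null sets.}
\end{equation}
To see this, let $S\subset Q$ be a Borel set with $\eta(S)=0$. The plaques with $m_P(S)>0$ form a $\hat\mu$-null family, so their union is $\mu$-null. The part of $S$ outside this union is leafwise null, because a leaf contains at most countably many plaques. Hence $\mu(S)=0$.

\section{State estimation and restoration entropy}\label{sec_res}

An observer who knows that the initial state lies in $B_r(x)$ knows that the state at time $n$ lies in $T^n(B_r(x))$. Let $p(n,x,r)$ be the least cardinality of a cover of this image by $r$-balls. Naming one ball of the cover takes about $\log p(n,x,r)$ bits and restores the accuracy $r$. The \emph{restoration entropy} \cite{MP2,Kaw} is the resulting worst-case rate
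\begin{equation}\label{eq_res}
  h_{\rst}(T):=\lim_{n\to\infty}\frac1n\limsup_{r\downarrow0}\sup_{x\in M}\log p(n,x,r).
\end{equation}
We need nothing about $h_{\rst}$ beyond this definition.

\section{Results}\label{sec_results}

We begin with two lemmas, neither of which assumes that the two entropies agree.

\begin{Lemma}\label{lem_upper}
There is $A\geq1$ such that $J_n(x)\leq A\,2^{nh_{\rst}(T)}$ for all $x\in M$ and $n\geq0$.
\end{Lemma}

\begin{proof}
Fix $x$ and $n$, and let $r\downarrow0$. The disc $D_r:=T^n(W^u_r(x))\subset T^n(B_r(x))$ has leaf volume $(1+o(1))J_n(x)\,\omega r^k$, where $\omega$ is the volume of the unit ball of $\mathbb{R}^k$. It shrinks to $T^nx$ within its leaf, so for small $r$ the leaf distance between points of $D_r$ is at most twice their distance in $M$. An $r$-ball of $M$ thus meets $D_r$ within a leaf ball of radius $4r$, hence in leaf volume at most $(1+o(1))\,\omega(4r)^k$. Comparing volumes gives
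\[
  \limsup_{r\downarrow0}p(n,x,r)\geq4^{-k}J_n(x).
\]
If $T^lq=q$, then $J_{jl}(q)=J_l(q)^j$. Taking $n=jl\to\infty$ in \eqref{eq_res}, we obtain $J_l(q)\leq2^{lh_{\rst}(T)}$.

For arbitrary $x$ and $n$, choose $q\in B_{0,n}(x,\ep_0)$ with $T^{n+L}q=q$ by (F3). By \eqref{eq_dist},
\[
  J_n(x)\leq\kappa J_n(q)=\kappa\,\frac{J_{n+L}(q)}{J_L(T^nq)}\leq\frac{\kappa\,2^{Lh_{\rst}(T)}}{\min J_L}\,2^{nh_{\rst}(T)}.\qedhere
\]
\end{proof}

Put $\ep:=\ep_0/2$, and define
\[
  g_n(x):=2^{-nh}J_n(x),\qquad \nu(S):=\int m_x\bigl(S\cap W^u_\ep(x)\bigr)\,\rmd\mu_*(x).
\]
By (F1), the integrand is bounded. It is lower semicontinuous for open $S$, and hence measurable for all Borel sets $S$. Thus $\nu$ is a finite Borel measure, and by construction it vanishes on leafwise null sets.

\begin{Lemma}\label{lem_comp}
There is $C>0$ such that, for all $n\geq0$, $t>0$ and compact sets $K\subset\{g_n\leq t\}$,
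\[
  \mu_*(K)\leq C\,t\,\nu(K_n),
\]
where $K_n$ is the closed $c_0\theta^n$-neighborhood of $K$.
\end{Lemma}

\begin{proof}
Let $\rho:=\ep/(3c)$, choose $\delta\leq\ep/3$ for this $\rho$ as in (F1), and put $v:=\inf_xm_x(W^u_\rho(x))>0$.

Fix $y\in K$. For $x\in B_{-n,0}(y,\delta)$, pick $z\in W^u_\rho(x)\cap W^s_\rho(y)$. The orbit of $z$ stays within $\ep/3$ of that of $y$ at all times $i\geq0$, and within $\ep/3$ of that of $x$ at all times $i\leq0$. Hence $z\in B_{-n,n}(y,2\ep/3)$. The disc
\[
  \Delta:=T^{-n}\bigl(W^u_\rho(T^nz)\bigr)
\]
satisfies $T^i\Delta\subset W^u_{\ep/3}(T^iz)$ for all $i\leq n$. Therefore $\Delta\subset B_{-n,n}(y,\ep)\cap W^u_\ep(x)$. A change of variables and \eqref{eq_dist} give
\[
  v\leq\int_\Delta J_n\,\rmd m_x\leq\kappa J_n(y)\,m_x(\Delta)\leq\kappa\,t\,2^{nh}\,m_x\bigl(B_{-n,n}(y,\ep)\cap W^u_\ep(x)\bigr).
\]
Integrate this with respect to $\mu_*$ over $x\in B_{-n,0}(y,\delta)$. The lower bound in \eqref{eq_gibbs} yields
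\[
  v\,G_\delta^{-1}2^{-nh}\leq\kappa\,t\,2^{nh}\,\nu(B_{-n,n}(y,\ep)).
\]
With $C:=\kappa G_\delta G_{2\ep}/v$, the upper bound in \eqref{eq_gibbs} now gives
\begin{equation}\label{eq_ball}
  \mu_*(B_{-n,n}(y,2\ep))\leq G_{2\ep}2^{-2nh}\leq C\,t\,\nu(B_{-n,n}(y,\ep)).
\end{equation}

Take a maximal family of pairwise disjoint balls $B_{-n,n}(y,\ep)$ with centers $y\in K$. It is finite by compactness. Its members lie in $K_n$ by \eqref{eq_close}, and by maximality the concentric balls of radius $2\ep$ cover $K$. Summing \eqref{eq_ball} over this family proves the lemma.
\end{proof}

We can now prove \cite[Thm.~6]{Kaw}.

\begin{Theorem}\label{thm_main}
Assume that $h_{\tp}(T)=h_{\rst}(T)$ for a topologically mixing $C^2$-Anosov diffeomorphism $T$ of a compact Riemannian manifold $M$. Then:
\begin{enumerate}
\item[(i)] The unique measure of maximal entropy $\mu_*$ is an SRB measure.
\item[(ii)] $\int\lambda^+\rmd\mu=h_{\tp}(T)$ for every $\mu\in\MC_T$. More precisely, there is $A\geq1$ with
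\begin{equation}\label{eq_two}
  A^{-1}\leq2^{-nh_{\tp}(T)}J_n(x)\leq A\qquad\text{for all } x\in M,\ n\geq0.
\end{equation}
\end{enumerate}
\end{Theorem}

\begin{proof}
By Lemma \ref{lem_upper} and the assumption, $g_n\leq A$ on $M$ for all $n\geq0$.

(i) Apply Lemma \ref{lem_comp} with $t=A$ to any compact set $K$, and let $n\to\infty$. The sets $K_n$ decrease to $K$, so $\mu_*(K)\leq CA\,\nu(K)$. By inner regularity, $\mu_*\leq CA\,\nu$ on all Borel sets. Hence $\mu_*$ vanishes on leafwise null sets, and \eqref{eq_srb} applies.

(ii) Suppose that $g_N<1/A$ at some point, for some $N\geq1$. Then the open set $U:=\{g_N<\tau/A\}$ is nonempty for some $\tau\in(0,1)$, and
\[
  g_n(x)=g_N(x)\,g_{n-N}(T^Nx)\leq\tau\qquad\text{for } x\in U,\ n\geq N.
\]
By Poincar\'e recurrence, $\mu_*$-almost every $x\in U$ visits $U$ at an infinite sequence of times $0=n_0<n_1<\cdots$, which we thin out so that $n_{j+1}-n_j\geq N$. Cutting the orbit at these times gives $g_n(x)\leq\tau^jA$ for $n\geq n_j$. Thus $g_n\to0$ almost everywhere on $U$. For every $t>0$, Fatou's lemma and Lemma \ref{lem_comp} with $K=\{g_n\leq t\}$ imply
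\[
  \mu_*(U)\leq\liminf_{n\to\infty}\mu_*(\{g_n\leq t\})\leq C\,t\,\nu(M).
\]
So $\mu_*(U)=0$, which is impossible for a nonempty open set. This proves \eqref{eq_two}. By \eqref{eq_lyap}, it follows that $\lambda^+=h$ almost everywhere with respect to each $\mu\in\MC_T$.
\end{proof}

The proof used only the inequality $h_{\rst}(T)\leq h_{\tp}(T)$. At a point $q$ of period $l$, the bounds \eqref{eq_two} force $J_l(q)=2^{lh}$. We thus recover the practical consequence drawn in \cite{Kaw}: for such a diffeomorphism, two periodic orbits with different values of $\frac1l\log J_l(q)$ already imply $h_{\tp}(T)<h_{\rst}(T)$.

\section{Concluding remarks}\label{sec_concl}

Both parts of Theorem \ref{thm_main} come from the same estimate, which bounds $\mu_*$ by averaged leaf volume times the factor $g_n=2^{-nh}J_n$. If the factor is bounded, $\mu_*$ is absolutely continuous along unstable leaves. If, in addition, it were too small on one orbit segment, recurrence would drive it to zero and leave an open set without mass.

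Mixing enters only through (F3) and (F4). Smoothness beyond $C^1$ enters only through the distortion bound \eqref{eq_dist}, so the proof applies unchanged to topologically mixing Anosov diffeomorphisms of class $C^{1+\alpha}$, $\alpha>0$.

\end{document}
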